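# Non-atomic Power Control Games at and beyond the Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Nash equilibrium of the energy-efficient power control game in uplink CDMA, with $K$ users, random codes of length $N$ (Gaussian or binary, for example) and a fixed number of paths. For the MMSE filter and independent, symmetrically distributed taps, a truncated channel inversion rule gives every equilibrium power, with high probability, up to a relative error $O(\sqrt{\log(N+K)/N})$, as soon as this quantity is small. The constant does not depend on the load, the noise, the power limit or the fading law, so the result holds below, at and above the critical load. The order of the error is optimal for Gaussian codes at a fixed subcritical load without power limit. At bounded load, we also obtain the equilibrium for correlated and Rician taps having a density, and determine when inversion of the total channel energy remains correct. At the critical load, with Rayleigh fading and suitably high signal to noise ratio, the common power level has a random limit, set by a Poisson process of deep fades. For the matched filter with symmetric taps and no power limit, the non-atomic formula is proved when the number of users falls short of its critical value by much more than $\log N$.

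## I. Introduction

A terminal in a wireless uplink has to balance its own throughput against its battery consumption, and the power it chooses is interference for all the others. When each terminal maximizes the number of bits it delivers per joule, the outcome is a Nash equilibrium. This equilibrium depends on every code and every channel in the cell, so a terminal cannot compute it from local knowledge.

Bonneau, Debbah, Altman and Hjørungnes [1] proposed to replace it by the equilibrium of a non-atomic game, obtained from random matrix limits. For frequency selective channels and the MMSE filter, their power allocation (PA) is
$$P_k=\frac1{E_k}\,\frac{\sigma^2\beta^\star}{1-\alpha\theta},\qquad \theta=\frac{\beta^\star}{1+\beta^\star},\qquad \alpha\theta<1. \tag{1}$$
Here $E_k$ is the channel energy of user $k$, $\sigma^2$ the noise variance, $\alpha=K/N$ the load, and $\beta^\star$ the Signal to Interference plus Noise Ratio (SINR) that maximizes the utility. Similar formulas are given for the matched and optimum filters.

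The derivation of (1) assumes a fixed load below the critical value $1/\theta$, a power limit that no user reaches, and independent symmetric taps. It solves the limiting equations, and does not bound the distance to the equilibrium of the finite game. Such a bound is delicate near the critical load, because the usual monotonicity argument multiplies every SINR error by $1/(1-\alpha\theta)$.

We show that this amplification does not occur. Our main result, Theorem 2, concerns codes with convex concentration and channels that occupy most of the band. It states that every well-conditioned non-atomic equilibrium is within relative error $O(\sqrt{\log(N+K)/N})$ of the exact MMSE equilibrium, uniformly in the load, the noise and the individual power limits. The reason is that the finite and non-atomic systems obey the same conservation law exactly. This law fixes the common power level, and the best response contracts all other directions.

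For the channels of [1], it follows that (1) holds without power limit for every $K<N/\theta$, up to the last admissible user. With a power limit, a truncated form of (1) holds for all $K$ with $\log K=o(N)$. The theorem also gives the equilibrium for correlated and Rician taps. Finally, it reveals a critical regime in which a bounded number of users determines the power of everyone else.

Sec. II reviews earlier work and Sec. III collects the probabilistic tools. The model is given in Sec. IV and the SINR estimates in Sec. V. Sec. VI describes the game and states the main theorem. Explicit allocations are derived in Sec. VII, and the critical load is studied in Sec. VIII. Sec. IX concludes, and the proofs are in the Appendix.

## II. Related Work

The throughput-to-power game with multiuser receivers is due to Meshkati et al. [2]. Uniqueness of its equilibrium follows from the framework of Yates [3]. The critical load $1/\theta$ and the conservation law (6) below go back to Tse and Hanly [4] and to Viswanath, Anantharam and Tse [5]. Power control algorithms based on large-system formulas, including truncation at a maximum power and multipath channels, are developed in [6], [7], [8]. The idea of truncated inversion is therefore not new. Our contribution is its uniform comparison with the finite game.

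Convergence of exact SINR-balancing powers has been proved in multicell beamforming [9], [10], and extended to user-specific correlation matrices in [11]. These results are asymptotic. They concern Gaussian vectors, bounded load and feasible targets, without individual power limits.

Without power limits, the MMSE equilibrium also has the form of the weights of a regularized Tyler estimator. The closest quantitative result is that of Romanov, Kur and Nadler [12], which builds on Zhang, Cheng and Singer [13]. It gives errors of order $\sqrt{\log N/N}$ for i.i.d. vectors with a small-ball property, with constants that depend on the aspect ratio and the regularization. Louart and Couillet [14] treat non-identically distributed vectors for regularized Maronna estimators. Theorem 2 allows discrete codes, distinct and singular covariances, and arbitrary power limits, and its constant stays bounded across the critical load. We know of no earlier bound with this uniformity, nor of an earlier form of the limit in Sec. VIII.

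Three ingredients of the proof are borrowed. The deterministic equation and the leave-one-out computation behind it are standard [15], [16]. Controlling the Jacobian of the fixed point in the supremum norm is the approach of [13], [12]. The nuclear norm step in Lemma 5 is the classical comparison between fidelity and the Bhattacharyya coefficient [17].

## III. Random Matrix Notations and Tools

We write $\langle A\rangle=\frac1N\operatorname{tr}A$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a real vector, $\operatorname{osc}\delta=\max_j\delta_j-\min_j\delta_j$. Throughout,
$$n=N+K,\qquad \varepsilon=\sqrt{\log n/N}.$$

Two parameters $M\ge1$ and $\beta^\star>0$ are fixed. A statement holds *with high probability* (w.h.p.) if, for each $a>0$, its constants can be chosen so that it has probability at least $1-n^{-a}$ whenever $\varepsilon+\eta\le c$. Here $\eta$ is the accuracy parameter of Def. 2, taken to be zero where it does not appear. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $M$, $\beta^\star$, $a$ and, for multipath channels, the number of paths $L$. An intersection of polynomially many (in $n$) such events holds w.h.p.

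**Definition 1.** A random vector $v\in\mathbb C^N$ is an *admissible code* if $\mathbb Ev=0$, $\mathbb Evv^H=I/N$, and every convex 1-Lipschitz function $F$ satisfies
$$\mathbb P(|F(v)-\mathbb EF(v)|\ge t)\le2e^{-Nt^2/M},\qquad t>0. \tag{2}$$

Gaussian codes are admissible for an absolute $M$. So are i.i.d. binary and QPSK codes, by Talagrand's inequality. The next statement is [18, Th. 2.3], applied in $\mathbb R^{2N}$.

**Theorem 1.** *For an admissible code $v$ and a deterministic matrix $A$,*
$$\mathbb P\big(|v^HAv-\langle A\rangle|>t\|A\|\big)\le4e^{-cN\min(t,t^2)}.$$

By (2), linear forms in $v$ are sub-Gaussian. Minkowski's inequality then gives $\mathbb E\|Bv\|^4\le C(\mathbb E\|Bv\|^2)^2$ for any matrix $B$, and Hölder's inequality gives
$$\mathbb E\|Bv\|\ge c\,(\mathbb E\|Bv\|^2)^{1/2}. \tag{3}$$

We also use three classical inequalities.

- *Bernstein* [19]. For independent $Z_j$ with sub-exponential norms at most $a_j$, the probability that $|\sum(Z_j-\mathbb EZ_j)|>t$ is at most $2\exp(-c\min(t^2/\sum a_j^2,\ t/\max a_j))$.
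- *Matrix Bernstein* [19]. For independent centered Hermitian $N\times N$ matrices with $\|Z_j\|\le b$ and $\|\sum\mathbb EZ_j^2\|\le w$, the probability that $\|\sum Z_j\|\ge t$ is at most $2N\exp(-t^2/(2w+2bt/3))$.
- *Dobrushin.* If $W$ is stochastic and $\sum_j\min(W_{kj},W_{ij})\ge c$ for all $k\ne i$, then $\operatorname{osc}(W\delta)\le(1-c)\operatorname{osc}\delta$.

## IV. Model

The base station of a single cell receives
$$y=\sum_{k=1}^K\mathbf C_kv_k\sqrt{P_k}\,s_k+\mathbf n.$$
The symbols $s_k$ are independent, centered and of unit variance. The noise has covariance $\sigma^2I$ with $\sigma^2>0$, and $\mathbf C_k\neq0$ is an $N\times N$ channel matrix. User $k$ has a power limit $P_{\max,k}\in(0,\infty]$. Set
$$E_k=\langle\mathbf C_k\mathbf C_k^H\rangle,\quad R_k=\frac{\mathbf C_k\mathbf C_k^H}{E_k},\quad x_k=\frac{\mathbf C_kv_k}{\sqrt{E_k}},\quad p_k=E_kP_k,\quad b_k=E_kP_{\max,k}.$$
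Thus $p_k$ is the received power and $b_k$ is its limit. Until Sec. VII the channels are deterministic. The following assumptions are in force throughout.

**(A1)** The codes $v_k$ are independent and admissible.

**(A2)** Each $R_k$ has norm at most $M$, and at least $2N/3$ of its eigenvalues are at least $1/M$.

The main example is the *$L$-path channel* with cyclic prefix used in [1], where we take $N\ge6L$. The matrix $\mathbf C_k$ is circulant, with eigenvalues $h_k(m/N)$ for $0\le m<N$, where
$$h_k(f)=\sum_{\ell=0}^{L-1}h_{k\ell}e^{-2\pi if\ell}.$$
Then $E_k=\sum_\ell|h_{k\ell}|^2$. The eigenvalues of $R_k$ are samples of $\rho_k(f)=|h_k(f)|^2/E_k\in[0,L]$.

**Lemma 1.** *Every nonzero $L$-path channel satisfies (A2) when $M\ge(6L)^{2L}$.*

*Proof:* See Appendix A.

For $L$-path channels we always take $M$ this large.

## V. SINR Expressions

### A. Matched Filter

Let $\hat x_k=x_k/\|x_k\|$ and $\pi_k=p_k\|x_k\|^2$. Let $A_{kj}=|\hat x_k^H\hat x_j|^2$ for $j\ne k$, and $A_{kk}=0$. The SINR of user $k$ is
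$$\beta_k^{\rm MF}=\frac{\pi_k}{\sigma^2+(A\pi)_k}. \tag{4}$$

### B. MMSE Filter

The SINR of user $k$ is
$$\beta_k(p)=p_k\,x_k^H\Big(\sigma^2I+\sum_{j\ne k}p_jx_jx_j^H\Big)^{-1}x_k. \tag{5}$$
We give the noise the index $0$, and put $\beta_0(p)=\sigma^2\operatorname{tr}(\sigma^2I+\sum_jp_jx_jx_j^H)^{-1}$. Multiply the covariance matrix by its inverse, take the trace and apply the Sherman–Morrison formula. This gives the conservation law
$$\beta_0(p)+\sum_{k=1}^K\frac{\beta_k(p)}{1+\beta_k(p)}=N. \tag{6}$$

For deterministic powers $\bar p_k>0$ and a deterministic matrix $T\succ0$, define
$$\tau_k=\langle R_kT\rangle,\qquad\bar\beta_k=\bar p_k\tau_k,\qquad\bar\beta_0=\sigma^2\operatorname{tr}T,$$
$$J=T^{1/2}\Big(\sigma^2I+\frac1N\sum_{k=1}^K\frac{\bar p_kR_k}{1+\bar\beta_k}\Big)T^{1/2}. \tag{7}$$
The usual large-system equation is $J=I$. We allow an error in this equation, but none in its trace.

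**Definition 2.** The pair $(\bar p,T)$ is *$\eta$-consistent* if $\langle J\rangle=1$, $\|J-I\|\le\eta$, the condition number of $T$ is at most $M$, and $\bar\beta_k\le\beta^\star$ for $1\le k\le K$.

The condition $\langle J\rangle=1$ is the counterpart of (6):
$$\bar\beta_0+\sum_{k=1}^K\frac{\bar\beta_k}{1+\bar\beta_k}=N. \tag{8}$$

**Proposition 1.** *If $(\bar p,T)$ is $\eta$-consistent, then w.h.p. $\beta_k(\bar p)=(1+O(\varepsilon+\eta))\bar\beta_k$ for all $0\le k\le K$.*

*Proof:* See Appendix B.

No lower bound on $\sigma^2$ is needed. This matters because the noise becomes negligible against the received powers as the load approaches $1/\theta$.

## VI. Games and Equilibria

### A. Power Allocation Game

User $k$ chooses a finite power $P_k\in[0,P_{\max,k}]$. Its utility is $\gamma(\beta_k)/P_k$, or zero if $P_k=0$. We assume that $\gamma(0)=0$ and that $\gamma(\beta)/\beta$ is positive, strictly increasing on $(0,\beta^\star]$ and strictly decreasing afterwards. The goodput $\gamma(\beta)=(1-e^{-\beta})^{100}$ of [1] is an example.

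Suppose that every $x_k$ is nonzero, which holds w.h.p. For both filters, the SINR has the form $p_k/I_k(p)$, where $I_k$ does not depend on $p_k$. The pure Nash equilibria are therefore the solutions of
$$p_k=\min\big(b_k,\ \beta^\star I_k(p)\big),\qquad1\le k\le K. \tag{9}$$
The function $I_k$ is positive, continuous and nondecreasing, and $I_k(tp)<tI_k(p)$ for $t>1$. Hence (9) has at most one solution [3]. By Brouwer's theorem, it has one when the limits are finite.

### B. Non-atomic Equilibrium

An $\eta$-consistent pair is a *non-atomic equilibrium of accuracy $\eta$* if
$$\bar p_k=\min(b_k,\ \beta^\star/\tau_k),\qquad1\le k\le K. \tag{10}$$
Given $T$, a user needs only its own channel to compute (10).

**Theorem 2.** *Assume (A1) and (A2), and let $(\bar p,T)$ be a non-atomic equilibrium of accuracy $\eta$. For every $a>0$ there are $c,C>0$, depending only on $M$, $\beta^\star$ and $a$, with the following property. If $\varepsilon+\eta\le c$, then with probability at least $1-n^{-a}$ the MMSE game has a unique pure Nash equilibrium $p$, and*
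$$\max_{1\le k\le K}\Big|\log\frac{p_k}{\bar p_k}\Big|\le C(\varepsilon+\eta). \tag{11}$$

*Proof:* See Appendix C.

The proof and the constants are unchanged if $\beta^\star$ is replaced in (9) and (10) by individual targets $\beta_k^\star\in(0,\beta^\star]$. The next section constructs the pairs $(\bar p,T)$ to which the theorem applies.

## VII. Power Allocation in the Nash Equilibrium

Except in Prop. 5, the users now have $L$-path channels and a common limit $P_{\max}$. Their tap vectors are i.i.d., almost surely nonzero, and independent of the codes.

### A. Balanced Fading

We call the fading *balanced* if $\mathbb E[\rho_k(f)\mid b_k]=1$ for every $f$. When $P_{\max}=\infty$, this just means $\mathbb E\rho_k\equiv1$.

Independent taps with laws invariant under a change of sign, as in [1], are balanced. Indeed, changing the sign of one tap preserves $E_k$ and reverses the cross terms of $|h_k(f)|^2$ that contain this tap. The taps may have different laws, and no moment is required.

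#### 1) Matched filter

**Proposition 2.** *Let the fading be balanced, the codes identically distributed, and $P_{\max}=\infty$. Let $N\to\infty$ with $(N-\beta^\star K)/\log N\to+\infty$. With probability tending to one, the matched filter game has a unique equilibrium, and for all $k$*
$$P_k=\frac1{E_k}\,\frac{\sigma^2\beta^\star}{1-\alpha\beta^\star}\left(1+O\Big(\varepsilon+\frac{\log N}{N-\beta^\star K}\Big)\right).$$

*Proof:* See Appendix D.

#### 2) MMSE filter

If $P_{\max}=\infty$ and $\alpha\theta\ge1$, then (6) shows that (9) has no solution. All other cases are covered by one formula.

**Proposition 3.** *Let the fading be balanced, and suppose that $P_{\max}<\infty$ or $\alpha\theta<1$. The equation*
$$\frac{\sigma^2\beta^\star}{\zeta}+\frac1N\sum_{k=1}^K\frac{\beta^\star\min(\zeta,b_k)}{\zeta+\beta^\star\min(\zeta,b_k)}=1 \tag{12}$$
*has a unique root $\zeta>0$. W.h.p. the MMSE game has a unique equilibrium, and for all $k$*
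$$P_k=(1+O(\varepsilon))\min\Big(P_{\max},\frac{\zeta}{E_k}\Big). \tag{13}$$
*The constants do not depend on $\alpha$, $\sigma^2$, $P_{\max}$ or the law of the taps.*

*Proof:* See Appendix E.

If $\alpha\theta<1$ and the powers (1) respect the limit, then $\zeta=\sigma^2\beta^\star/(1-\alpha\theta)$. In this case (13) proves (1), however small $1-\alpha\theta$ may be. The next result shows that the order $\varepsilon$ cannot be improved by any rule that ignores the codes.

**Proposition 4.** *In Prop. 3, take i.i.d. circular complex Gaussian codes, $P_{\max}=\infty$, $\alpha\theta<1$ and $K\to\infty$. Let $\hat P_1,\dots,\hat P_K$ be any positive functions of the channels. With probability tending to one,*
$$\max_k|\log(P_k/\hat P_k)|\ge\sqrt{\log K/N}.$$

*Proof:* See Appendix E.

#### 3) Optimum filter

For the optimum filter, [1] uses the MMSE allocation with a modified target $\beta^+$. With $\theta^+=\beta^+/(1+\beta^+)$, this target solves
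$$\alpha\log(1+\beta^+)-\alpha\theta^+-\log(1-\alpha\theta^+)=\alpha\log(1+\beta^\star).$$
Since $-t-\log(1-t)\ge0$, we have $\beta^+\le\beta^\star$. Prop. 3 thus applies to the target $\beta^+$ with the same constants. Without power limit, the exact powers that give every user the MMSE SINR $\beta^+$ are w.h.p. within a factor $1+O(\varepsilon)$ of the allocation of [1].

Uniformity is needed here already at moderate loads. For $\alpha\ge2$ we have $(1+\beta^+)^\alpha\le(1-1/\alpha)^{-\alpha}\le4$, so that $1-\alpha\theta^+\le4(1+\beta^\star)^{-\alpha}$.

### B. Correlated and Rician Fading

Without balance, the interference need not be white. We first give a result for general deterministic channel matrices and individual limits.

**Proposition 5.** *Let $N\ge2M$ and $\kappa\in(0,1]$. Suppose that every set $\mathcal S$ of $\lfloor N/2M\rfloor$ users satisfies $\sum_{k\in\mathcal S}R_k\succeq\kappa|\mathcal S|I$. Suppose also that all limits are finite, or that $\alpha\theta<1$. Then (10) and $J=I$ have a solution in which $T$ has condition number at most $2M/\kappa$. Consequently (11) holds w.h.p. with $\eta=0$, with constants that also depend on $\kappa$.*

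*Proof:* See Appendix F.

In particular, this covers all channels with $\kappa I\preceq R_k\preceq MI$, after enlarging $M$ to at least $1/\kappa$. For multipath channels it takes the following form.

**Proposition 6.** *Fix a law of the tap vector such that $\mathbb P(h_1(f)=0)=0$ for each $f$, and let $\alpha\le\alpha_{\max}$. Constants may depend on this law and on $\alpha_{\max}$.*

*(i) Suppose that $P_{\max}<\infty$ or $\alpha\theta<1$. W.h.p. there is a positive trigonometric polynomial $\phi$ of degree at most $L-1$, not depending on the codes, such that the MMSE equilibrium satisfies, for all $k$,*
$$P_k=(1+O(\varepsilon))\min\left(P_{\max},\ \beta^\star\Big(\frac1N\sum_{m=0}^{N-1}\frac{|h_k(m/N)|^2}{\phi(m/N)}\Big)^{-1}\right). \tag{14}$$

*(ii) Let $P_{\max}=\infty$, $N\to\infty$ and $\alpha\to\alpha_0\in(0,1/\theta)$. The ratio of the equilibrium power to (1) tends to one in probability, uniformly in $k$, if and only if $\mathbb E\rho_1\equiv1$.*

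*Proof:* See Appendix F.

The hypothesis holds for every tap vector with a density. To implement (14), the base station only has to broadcast the $2L-1$ real coefficients of $\phi$.

## VIII. The Critical Load

Prop. 3 remains valid when $K$ is within a bounded distance of $N/\theta$. At high signal to noise ratio, the level $\zeta$ is then decided by the few users that reach their limit. Define
$$\psi(t)=\max\Big(0,\ \theta-\frac{\beta^\star t}{1+\beta^\star t}\Big),\qquad t\ge0.$$

**Proposition 7.** *Let $P_{\max}<\infty$, and fix a balanced law with $\mathbb P(E_1\le t)\sim\kappa_0t^\nu$ as $t\to0$, where $\kappa_0,\nu>0$. Put $t_N=(\kappa_0K)^{-1/\nu}$. Consider a sequence of systems with $N\to\infty$ and*
$$K\theta-N\to\mu\in\mathbb R,\qquad\frac{N\sigma^2\beta^\star}{P_{\max}t_N}\to\lambda\in[0,\infty),$$
*where $\lambda>0$ or $\mu>0$. W.h.p. the MMSE equilibrium satisfies, for all $k$,*
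$$P_k=(1+O(\varepsilon))\,P_{\max}\min\Big(1,\frac{t_NZ_N}{E_k}\Big),$$
*where $Z_N$ converges in distribution to the unique positive root $Z$ of*
$$\sum_i\psi(\xi_i/Z)-\frac\lambda Z=\mu. \tag{15}$$
*Here $(\xi_i)$ is a Poisson process on $(0,\infty)$ with mean number of points $x^\nu$ in $(0,x]$. The variable $Z$ is not almost surely constant.*

*Proof:* See Appendix G.

Rayleigh fading with $L$ independent paths corresponds to $\nu=L$. Only finitely many terms of (15) are nonzero, yet $Z$ multiplies the power of every user below its limit. In this regime, the equilibrium power of a typical user is not asymptotically determined by its own channel and the fading statistics.

## IX. Conclusion

For the MMSE filter, under (A1) and (A2), a well-conditioned non-atomic equilibrium approximates the exact one with an error that does not deteriorate at the critical load. For balanced multipath fading, this proves the allocation of [1] up to the last admissible user and extends it to overloaded cells with a power limit. The same theorem shows that the total channel energy must be replaced by a weighted energy for the unbalanced laws of Prop. 6, and that the power level is random in the critical regime of Prop. 7. We have not treated successive interference cancellation, a number of paths growing with $N$, or the matched filter within $O(\log N)$ users of its critical load.

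## X. Appendix

### A. Proof of Lemma 1

Write the response as $h(z)=a_0\prod_i(z-z_i)$ on $|z|=1$, with fewer than $L$ factors. Let $z_i=|z_i|\hat z_i$ with $|\hat z_i|=1$. Then
$$|z-z_i|^2=(1-|z_i|)^2+|z_i||z-\hat z_i|^2\ge\tfrac14(1+|z_i|)^2|z-\hat z_i|^2.$$
Also $|a_0|\prod(1+|z_i|)\ge\max|h|\ge\sqrt E$. Hence $|h(z)|^2/E\ge\prod(|z-\hat z_i|/2)^2$.

Around each $\hat z_i$, remove the centered arc covering a fraction $1/(6L)$ of the circle. This removes at most $L(N/(6L)+1)\le N/3$ sampling points. At the other points, $|z-\hat z_i|/2\ge\sin(\pi/(12L))\ge1/(6L)$ for every $i$. Finally, $\|R_k\|\le L$. ∎

### B. Proof of Prop. 1

Put $R_0=I$, $\tau_0=\langle T\rangle$, and $S_k=T^{1/2}R_kT^{1/2}/\tau_k$ for $0\le k\le K$. Each $\tau_k$ lies between the extreme eigenvalues of $T$. Therefore $\langle S_k\rangle=1$, $\|S_k\|\le M^2$, and at least $2N/3$ eigenvalues of $S_k$ are at least $M^{-2}$. Moreover $S_0\succeq I/M$. Define
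$$X_0=(S_0/N)^{1/2},\qquad X_k=T^{1/2}x_k/\sqrt{\tau_k}\quad(k\ge1).$$
The matrix $X_0$ is deterministic. For $k\ge1$, the vector $X_k$ is the image of $v_k$ under a matrix of norm at most $M$. In all cases $\mathbb EX_kX_k^H=S_k/N$.

Let $D=\sigma^2T=\bar\beta_0X_0X_0^H$ and $B_k=\bar\beta_kS_k/N$. For a deterministic set $\mathcal U$ of users, put
$$\Sigma_{\mathcal U}=D+\sum_{k\in\mathcal U}\bar\beta_kX_kX_k^H,\qquad J_{\mathcal U}=D+\sum_{k\in\mathcal U}\frac{B_k}{1+\bar\beta_k}.$$
For the set of all users, $J_{\mathcal U}=J$. Consistency gives
$$\|B_k\|\le\frac CN\ \ (k\ge1),\qquad D+\sum_{k\ge1}B_k\preceq CI,\qquad\sum_{k\ge1}\bar\beta_k\le CN. \tag{16}$$

**Lemma 2.** *Let $V$ be a fixed subspace of dimension $d$. With probability at least $1-2\cdot9^{2d}e^{-c_0N\min(t,t^2)}$, all unit vectors $u\in V$ satisfy $|u^H(\Sigma_{\mathcal U}-\mathbb E\Sigma_{\mathcal U})u|\le t$. In particular, $\|\Sigma_{\mathcal U}\|\le C$ w.h.p.*

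*Proof:* For a fixed unit vector $u$, the variables $\bar\beta_k|u^HX_k|^2$ are independent, with sub-exponential norms at most $Cu^HB_ku$. By (16), the maximum of these norms and the sum of their squares are at most $C/N$. Apply Bernstein's inequality at level $t/2$ on a $1/4$-net of the unit sphere of $V$ with at most $9^{2d}$ points. For the last claim, take $d=N$ and a large constant $t$. ∎

**Lemma 3.** *Fix $\Lambda\ge1$. Let $z\ge0$ and suppose $J_{\mathcal U}\succeq I/2$. Define*
$$Q=(\Sigma_{\mathcal U}+zI)^{-1},\quad Q_k=(\Sigma_{\mathcal U\setminus\{k\}}+zI)^{-1},\quad q_i=\langle S_iQ\rangle,\quad G=zI+D+\sum_{k\in\mathcal U}\frac{B_k}{1+\bar\beta_kq_k}.$$
*W.h.p., if $Q$ and all the $Q_k$ have norm at most $\Lambda$, then for all $k\in\mathcal U$ and $0\le i\le K$*
$$|X_k^HQ_kX_k-q_k|\le C_\Lambda\varepsilon,\qquad|q_i-\langle S_iG^{-1}\rangle|\le C_\Lambda\varepsilon. \tag{17}$$

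*Proof:* Define $G_k$ like $G$, with each $q_j$ replaced by $\langle S_jQ_k\rangle$. Both $Q_k$ and $G_k$ are independent of $v_k$. Apply Theorem 1, conditionally on the other codes, to the quadratic forms in $X_k$ with matrices $Q_k$ and $Q_kS_iG_k^{-1}$. W.h.p., for all $k$ and $i$, each form is within $C\varepsilon$ times the norm of its matrix of its conditional mean.

Now assume the norm bounds. The matrix $Q_k-Q$ has rank at most one and norm at most $\Lambda$, so $|\langle Y(Q_k-Q)\rangle|\le\Lambda\|Y\|/N$ for every $Y$. This gives the first estimate. With (16), it also gives $\|G-G_k\|\le C_\Lambda/N$.

Both $G$ and $G_k$ dominate $J_{\mathcal U}/(1+\beta^\star\Lambda)$. Their inverses are thus bounded by $C_\Lambda$ and differ by at most $C_\Lambda/N$. From $G^{-1}-Q=G^{-1}(Q^{-1}-G)Q$ and the Sherman–Morrison formula,
$$\langle S_i(G^{-1}-Q)\rangle=\frac1N\sum_{k\in\mathcal U}\bar\beta_k\left[\frac{X_k^HQ_kS_iG^{-1}X_k}{1+\bar\beta_kX_k^HQ_kX_k}-\frac{\langle S_kQS_iG^{-1}\rangle}{1+\bar\beta_kq_k}\right].$$
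W.h.p. $\|X_k\|\le C$ for all $k$. Replacing $G$ by $G_k$ and $Q$ by $Q_k$ then changes each bracket by at most $C_\Lambda/N$. After this replacement, each bracket has modulus at most $C_\Lambda\varepsilon$. The last bound in (16) completes the proof. ∎

Let $q^+$ and $q^-$ be the largest and smallest of $1,q_0,\dots,q_K$. For $k\ge1$ we have
$$\frac{1+\bar\beta_kq_k}{1+\bar\beta_k}=1+\frac{\bar\beta_k}{1+\bar\beta_k}(q_k-1),\qquad \frac{\bar\beta_k}{1+\bar\beta_k}\le\theta.$$
It follows that
$$\frac{J_{\mathcal U}}{1+\theta(q^+-1)}\preceq G-zI\preceq\frac{J_{\mathcal U}}{1-\theta(1-q^-)}. \tag{18}$$

**Lemma 4.** *W.h.p., $cI\preceq\Sigma_{\mathcal W}\preceq CI$ for every set $\mathcal W$ that omits at most two users.*

*Proof:* By Lemma 2 and a union bound, it suffices to prove the lower bound for one $\mathcal W$. We split $\mathcal W$ in two. The first part will leave only a few small eigenvalues, and the second will remove them.

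Let $g=(1-\theta)/4$. Put each user of $\mathcal W$ in $\mathcal V$ independently with probability $g$, and in $\mathcal U$ otherwise. By (16) and the matrix Bernstein inequality, $J_{\mathcal U}$ and $J_{\mathcal V}$ are within $C\varepsilon$ of their means with positive probability. Also $J_{\mathcal W}\succeq(1-\eta-C/N)I$. We can therefore fix a deterministic partition with
$$J_{\mathcal U}\succeq(1-2g)I=\tfrac{1+\theta}2I,\qquad J_{\mathcal V}\succeq\tfrac g2I.$$

Fix a constant $z\in(0,1)$ with $12Mz\log9\le c_0g^2/32$. Apply Lemma 3 to $\mathcal U$ with $\Lambda=1/z$, for which the norm bounds are automatic. If $q^+>1$, then (17) and (18) give
$$\tfrac{1+\theta}2\,q^+\le1+\theta(q^+-1)+C_\Lambda\varepsilon.$$
Hence $q^+\le3$ for small $\varepsilon$, and $\operatorname{tr}Q\le MNq_0\le3MN$. Let $V$ be the spectral subspace of $\Sigma_{\mathcal U}$ for eigenvalues at most $z$. Each such eigenvalue contributes at least $1/(2z)$ to $\operatorname{tr}Q$, so $\dim V\le6MzN$.

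The subspace $V$ is independent of $\Sigma_{\mathcal V}$, and $\mathbb E\Sigma_{\mathcal V}\succeq J_{\mathcal V}$. By Lemma 2 with $t=g/4$ and the choice of $z$, w.h.p. $u^H\Sigma_{\mathcal V}u\ge g\|u\|^2/4$ on $V$. Write a unit vector as $u=u_1+u_2$ with $u_1\in V$ and $u_2\perp V$. Then
$$2u^H\Sigma_{\mathcal W}u\ge u^H\Sigma_{\mathcal U}u+u^H\Sigma_{\mathcal V}u\ge z\|u_2\|^2+\Big(\tfrac{\sqrt g}2\|u_1\|-C\|u_2\|\Big)_+^2\ge c.\qquad∎$$

To finish, apply Lemma 3 to all users with $z=0$. Lemma 4 supplies the norm bounds. From (17), (18) and $\|J-I\|\le\eta$,
$$(1-\eta)q^+\le1+\theta(q^+-1)+C\varepsilon,\qquad(1+\eta)q^-\ge1-\theta(1-q^-)-C\varepsilon.$$
Since $\theta<1$, we get $q^\pm=1+O(\varepsilon+\eta)$. Prop. 1 follows from (17), because $\beta_0(\bar p)=\bar\beta_0q_0$ and $\beta_k(\bar p)=\bar\beta_kX_k^HQ_kX_k$. ∎

### C. Proof of Theorem 2

We keep the notation $S_k,X_k$ of Appendix B. Let $\mathcal J_0=\{0,\dots,K\}$, and $\mathcal J_k=\mathcal J_0\setminus\{k\}$ for $k\ge1$. For $\delta\in\mathbb R^{K+1}$ and $0\le k\le K$, define
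$$Q_k(\delta)=\Big(\sum_{j\in\mathcal J_k}e^{\delta_j}\bar\beta_jX_jX_j^H\Big)^{-1},\qquad\Phi_k(\delta)=-\log\operatorname{tr}\big(X_k^HQ_k(\delta)X_k\big).$$
If $\delta_0=0$ and $p_j=e^{\delta_j}\bar p_j$, then
$$\beta_k(p)=\bar\beta_k\,e^{\delta_k-\Phi_k(\delta)},\qquad0\le k\le K. \tag{19}$$
By Prop. 1, $\|\Phi(0)\|_\infty\le C(\varepsilon+\eta)$ w.h.p. The Jacobian $W(\delta)$ of $\Phi$ has entries
$$W_{kj}(\delta)=\frac{e^{\delta_j}\bar\beta_j\|X_j^HQ_k(\delta)X_k\|_F^2}{\operatorname{tr}(X_k^HQ_k(\delta)X_k)}\quad\text{for }j\in\mathcal J_k, \tag{20}$$
and zero otherwise. It is a stochastic matrix for every $\delta$.

**Lemma 5.** *There are constants $r,c_1>0$ such that, w.h.p., $\sum_j\min(W_{kj}(\delta),W_{ij}(\delta))\ge c_1$ for all $k\ne i$ and all $\|\delta\|_\infty\le r$.*

*Proof:* Fix $k\ne i$. Let $\mathcal J=\mathcal J_k\cap\mathcal J_i$, $\hat\Sigma=\sum_{j\in\mathcal J}\bar\beta_jX_jX_j^H$ and $\hat Q=\hat\Sigma^{-1}$. Condition on the codes with index in $\mathcal J$. By Lemma 4 we may assume $cI\preceq\hat\Sigma\preceq CI$. For matrices $Y,Y'$ with $N$ rows, put
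$$\mathcal A(Y,Y')=\sum_{j\in\mathcal J}\bar\beta_j\|X_j^HY\|_F\|X_j^HY'\|_F.$$
This is a seminorm in each argument. By Cauchy–Schwarz,
$$\mathcal A(Y,Y')\le C\|Y\|_F\|Y'\|_F. \tag{21}$$

*Expectation.* Use the independence of $X_k$ and $X_i$ together with (3), which is not needed for the deterministic $X_0$. This gives
$$\mathbb E\mathcal A(\hat QX_k,\hat QX_i)\ge\frac cN\sum_{j\in\mathcal J}\bar\beta_j\|S_k^{1/2}\hat QX_j\|_F\|X_j^H\hat QS_i^{1/2}\|_F\ge\frac cN\|S_k^{1/2}\hat QS_i^{1/2}\|_1.$$
The second step uses $\|YY'\|_1\le\|Y\|_F\|Y'\|_F$, the triangle inequality and $\hat Q\hat\Sigma\hat Q=\hat Q$.

Let $V_k$ be the spectral subspace of $S_k$ for eigenvalues at least $M^{-2}$. The subspace $\{u\in V_i:\hat QS_i^{1/2}u\in V_k\}$ has dimension at least $N/3$. On it, $\|S_k^{1/2}\hat QS_i^{1/2}u\|\ge c\|u\|$. The nuclear norm is therefore at least $cN$, and the expectation is at least a constant $c_2>0$.

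*Concentration.* W.h.p. $\|X_i\|_F\le C$. By (21), $\mathcal A(\hat QX_k,\hat QX_i)$ is then a convex $C$-Lipschitz function of $v_k$. Its mean over $v_k$ is a convex $C$-Lipschitz function of $v_i$. Apply (2) twice, or once if one index is $0$. W.h.p. $\mathcal A(\hat QX_k,\hat QX_i)\ge c_2-C\varepsilon$.

*Perturbation.* If $i=0$, then $Q_k(0)=\hat Q$. Otherwise the Sherman–Morrison formula gives, w.h.p.,
$$\|(Q_k(0)-\hat Q)X_k\|_F\le\beta^\star\|\hat QX_i\|\,\|X_i^H\hat QX_k\|_F\le C\varepsilon.$$
For $k\ge1$, the last bound is (2) applied to a linear form in $v_k$. For $k=0$, it follows from $\|X_0\|\le M/\sqrt N$.

For $\|\delta\|_\infty\le r\le1$ we have $e^{-r}Q_k(0)\preceq Q_k(\delta)\preceq e^rQ_k(0)$. Lemma 4 then gives $\|Q_k(\delta)-Q_k(0)\|\le Cr$. The same bounds hold with $k$ and $i$ exchanged. By (21), for small $r$ and $\varepsilon$, and for all such $\delta$ at once,
$$\mathcal A\big(Q_k(\delta)X_k,Q_i(\delta)X_i\big)\ge c_2/2.$$
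The denominators in (20) are at most $C$, so $\sum_j\sqrt{W_{kj}W_{ij}}\ge c$. By Cauchy–Schwarz,
$$\Big(\sum_j\sqrt{W_{kj}W_{ij}}\Big)^2\le\sum_j\min(W_{kj},W_{ij})\sum_j\max(W_{kj},W_{ij})\le2\sum_j\min(W_{kj},W_{ij}).$$
A union bound over the pairs completes the proof. ∎

The rest of the argument is deterministic. Suppose first that all limits are finite. Let $p$ be the equilibrium, and put $\delta_0=0$ and $\delta_k=\log(p_k/\bar p_k)$. By (9), (10) and (19),
$$e^{\delta_k}=\frac{\min(b_k,\ e^{\Phi_k(\delta)}\beta^\star/\tau_k)}{\min(b_k,\ \beta^\star/\tau_k)},\qquad k\ge1.$$
Thus $\delta_k$ lies between $0$ and $\Phi_k(\delta)$. This also holds for $k=0$.

Suppose that all the $\Phi_k(\delta)$, $0\le k\le K$, were positive. Then (19) would give $\beta_k(p)\le\bar\beta_k$ for all $k$, strictly for $k=0$. This contradicts (6) and (8). In the same way, they cannot all be negative. The interval $[\min_k\Phi_k(\delta),\max_k\Phi_k(\delta)]$ therefore contains $0$, and hence every $\delta_k$. With $\omega=\operatorname{osc}\delta$, we obtain
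$$\|\delta\|_\infty\le\omega\le\operatorname{osc}\Phi(\delta).$$

Now write $\Phi(\delta)=\Phi(0)+\int_0^1W(t\delta)\delta\,dt$. The integrand always has oscillation at most $\omega$. When $t\omega\le r$, its oscillation is at most $(1-c_1)\omega$, by Lemma 5 and Dobrushin's inequality. Hence
$$\omega\le\operatorname{osc}\Phi(0)+\omega-c_1\min(\omega,r).$$
So $\min(\omega,r)\le C(\varepsilon+\eta)$. For small $\varepsilon+\eta$ the minimum must be $\omega$, which proves (11).

If some limits are infinite, replace each infinite $b_k$ by $2\bar p_k$. This preserves (10). By (11), the new limits are not reached when $C(\varepsilon+\eta)<\log2$. The resulting equilibrium then solves the original equations (9), whose solution is unique. ∎

### D. Proof of Prop. 2

Here $K\le CN$, so $\varepsilon^2$ is of order $\log N/N$. By (4), the equilibria are the positive solutions of $\pi=\beta^\star(\sigma^2\mathbf 1+A\pi)$. By Theorem 1, w.h.p. $\|x_k\|^2=1+O(\varepsilon)$ for all $k$, so it suffices to estimate $\pi$.

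Balance gives $\mathbb Ex_jx_j^H=I/N$. Given $x_k$, the variables $|\hat x_k^Hx_j|^2$, $j\ne k$, are independent, with mean $1/N$ and sub-exponential norm at most $C/N$. By Bernstein's inequality, the row sums of $A$ satisfy $d_k=\alpha+O(\varepsilon)$ w.h.p. If $\alpha\beta^\star\le1/2$, the Neumann series gives the result. Assume from now on that $\alpha\beta^\star>1/2$.

*Overlap of the rows.* The net argument of Lemma 2 gives $\|\sum_jx_jx_j^H\|\le C$ w.h.p. By (A2), $\langle R_jR_k\rangle\ge1/(3M^2)$, so w.h.p. $x_j^HR_kx_j\ge c$ for all $j,k$.

Fix $k\ne i$, and condition on the channels and on the other codes. By (3), the sum $\sum_{j\ne k,i}|x_j^Hx_k||x_j^Hx_i|$ has mean at least $c(K-2)/N$. It concentrates as in Lemma 5. The Cauchy–Schwarz step of that lemma gives $\sum_j\min(A_{kj},A_{ij})\ge c$ w.h.p.

*Perron vector.* Let $Aw=\lambda_Aw$, where $\lambda_A$ is the Perron root, $w\ge0$ and $\max w=1$. The row sums give $\lambda_A=\alpha+O(\varepsilon)$. Subtract the rows at which $w$ is largest and smallest, and cancel their common part. This gives
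$$\lambda_A\operatorname{osc}w\le(\max_kd_k-c)\operatorname{osc}w+C\varepsilon.$$
Hence $w_k=1+O(\varepsilon)$. Since $A$ is symmetric, $\lambda_A\sum w_k=\sum d_kw_k$. With $\bar d=\frac1K\sum d_k$, it follows that
$$\lambda_A-\bar d=\frac{\sum(d_k-\bar d)(w_k-1)}{\sum w_k}=O(\varepsilon^2).$$

*Mean row sum.* If $x_k=0$, let $\hat x_k$ be a fixed unit vector. Put $\Gamma=\mathbb E\hat x_1\hat x_1^H$. We have $\mathbb E\|x_1\|^4\le C$, and $\|x_1\|^2=1+O(\varepsilon)$ outside an event of probability $N^{-4}$. Hence $N\Gamma=I+\Delta$, with $\|\Delta\|\le C\varepsilon$ and $\operatorname{tr}\Delta=0$. Therefore
$$\mathbb EA_{12}=\operatorname{tr}\Gamma^2=\frac{1+O(\varepsilon^2)}N,\qquad\mathbb EA_{12}^2\le\frac C{N^2},$$
$$\operatorname{Cov}(A_{12},A_{13})=\operatorname{Var}(\hat x_1^H\Gamma\hat x_1)\le\frac{C\varepsilon^2}{N^2}.$$
Entries with disjoint indices are independent. So $\mathbb E\bar d=\alpha+O(\varepsilon^2)$ and $\operatorname{Var}\bar d\le C\log N/N^2$. By Chebyshev's inequality, $\lambda_A=\alpha+O(\log N/N)$ with probability tending to one. In particular $\beta^\star\lambda_A<1$.

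Finally, $w\le\mathbf 1\le(1+C\varepsilon)w$. The Neumann series gives $\pi_k=(1+O(\varepsilon))\sigma^2\beta^\star/(1-\beta^\star\lambda_A)$, and the claim follows. ∎

### E. Proofs of Props. 3 and 4

*Prop. 3.* The left side of (12) is continuous and strictly decreasing in $\zeta$, and tends to $+\infty$ as $\zeta\to0$. Its limit at infinity is $0$ if $P_{\max}<\infty$, and $\alpha\theta$ otherwise. Hence the root exists and is unique.

Take $T=(\beta^\star/\zeta)I$ and $\bar p_k=\min(b_k,\zeta)$. Then (10) holds, and (12) says that $\langle J\rangle=1$. With $\theta_k=\bar\beta_k/(1+\bar\beta_k)$,
$$J-I=\frac1N\sum_k\theta_k(R_k-I).$$
The $\theta_k$ are functions of $(b_j)_j$, and $\sum\theta_k^2\le\sum\theta_k\le N$. Given $(b_j)_j$, the variables $\rho_k(m/N)\in[0,L]$ are independent with mean one. Hoeffding's inequality at each of the $N$ frequencies gives
$$\mathbb P(\|J-I\|>t)\le2Ne^{-2Nt^2/L^2}.$$
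W.h.p. the pair is thus a non-atomic equilibrium of accuracy $C\varepsilon$. Apply Theorem 2 conditionally on the channels, using Lemma 1. ∎

*Prop. 4.* Without power limits, multiplying $v_k$ by $t>0$ divides the equilibrium power of user $k$ by $t^2$ and leaves the other powers unchanged. So $P_k=\tilde P_k/\|v_k\|^2$, where $\tilde P$, and the event that it exists, depend only on the channels and the directions of the codes. Condition on these. The variables $N\|v_k\|^2$ remain independent, and each is a sum of $N$ independent standard exponential variables.

Let $t=\sqrt{\log K/N}$, which tends to zero. By Cramér's moderate deviation theorem, each of the events $\log\|v_k\|^2>t$ and $\log\|v_k\|^2<-t$ has probability $K^{-1/2+o(1)}$. Any interval of length $2t$ misses one of these two half-lines. The probability that the equilibrium exists and all $K$ errors are at most $t$ is therefore at most $(1-K^{-1/2+o(1)})^K\to0$. ∎

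### F. Proofs of Props. 5 and 6

*Prop. 5.* Under (10), the weight $w_k=\bar p_k/(1+\bar\beta_k)$ equals $\min(\theta/\tau_k,\ b_k/(1+b_k\tau_k))$, which is nonincreasing in $\tau_k$. The equation $J=I$ reads $T=\mathcal F(T)$, where
$$\mathcal F(T)=\Big(\sigma^2I+\frac1N\sum_kw_kR_k\Big)^{-1}.$$
This map is continuous and order preserving. For finite limits, its values lie between $(\sigma^2I+\frac1N\sum b_kR_k)^{-1}$ and $\sigma^{-2}I$. Its iterates from $\sigma^{-2}I$ therefore decrease to a positive definite fixed point $T$.

Let $\chi=\langle T^{-1}\rangle=\sigma^2+\frac1N\sum w_k$. By (A2), $\|T^{-1}\|\le M\chi$, and so $w_k\le1/\tau_k\le M\chi$. If $\sigma^2\ge\chi/2$, then $T^{-1}\succeq\chi I/2$.

Otherwise $\sum w_k>N\chi/2$, and the probability vector $(w_k/\sum_jw_j)_k$ has entries at most $2M/N$. Such a vector is a convex combination of uniform distributions on sets of $\lfloor N/2M\rfloor$ users. The hypothesis then gives $T^{-1}\succeq\kappa\chi I/2$. In both cases the condition number is at most $2M/\kappa$.

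If $\alpha\theta<1$ and some limits are infinite, replace those by a finite $b$. By (8), $\sigma^2\langle T\rangle\ge1-\alpha\theta$. Hence $\tau_k\ge\kappa(1-\alpha\theta)/(2M\sigma^2)$, whatever $b$ is. For large $b$, the artificial limits are inactive in (10). Finally, apply Theorem 2 with $2M/\kappa$ in place of $M$. ∎

*Prop. 6 (i).* The continuous functions $f\mapsto\mathbb E(1-\rho_1(f)/(2t))_+$ decrease pointwise to zero as $t\downarrow0$. By Dini's theorem, $\sup_f\mathbb P(\rho_1(f)\le t)\to0$.

Let $m_0=\lfloor N/2M\rfloor$, and fix a constant $t\in(0,1)$ such that $K\sup_f\mathbb P(\rho_1(f)\le t)\le m_0/4$. By Chernoff's bound, with probability at least $1-Ne^{-m_0/12}$, no sampling frequency has more than $m_0/2$ users with $\rho_k\le t$. The hypothesis of Prop. 5 then holds with $\kappa=t/2$.

The matrix $T^{-1}$ is circulant, with eigenvalues $\phi(m/N)$, where
$$\phi(f)=\sigma^2+\frac1N\sum_kw_k\rho_k(f).$$
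Substituting in (10) gives (14).

*Prop. 6 (ii).* Sufficiency is Prop. 3. Conversely, suppose that the ratios tend to one. By (i), $w_k=(1+o(1))\sigma^2\theta/(1-\alpha_0\theta)$ uniformly in $k$, in probability. The law of large numbers, applied to the finitely many coefficients of $\rho_k$, gives
$$\frac{\phi(f)}{\sigma^2}\to\frac{1-\alpha_0\theta+\alpha_0\theta\,\mathbb E\rho_1(f)}{1-\alpha_0\theta}$$
uniformly in $f$, in probability. By (8), $\frac1N\sum_m\sigma^2/\phi(m/N)=1-\alpha\theta$. In the limit,
$$\int_0^1\frac{df}{1-\alpha_0\theta+\alpha_0\theta\,\mathbb E\rho_1(f)}=1.$$
The denominator is continuous and has integral one. The equality case of Jensen's inequality forces $\mathbb E\rho_1\equiv1$. ∎

### G. Proof of Prop. 7

Put $Z_N=\zeta/(P_{\max}t_N)$ and $\lambda_N=N\sigma^2\beta^\star/(P_{\max}t_N)$. The formula for $P_k$ is (13). Multiplied by $N$, equation (12) becomes $H_N(Z_N)=K\theta-N$, where
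$$H_N(x)=\sum_{k=1}^K\psi\Big(\frac{E_k}{t_Nx}\Big)-\frac{\lambda_N}x.$$
This function is increasing in $x$.

Since $K\,\mathbb P(E_1\le t_Nx)\to x^\nu$, the point process $(E_k/t_N)_k$ converges in distribution to $(\xi_i)$, for the vague topology on $[0,\infty)$. By Skorokhod's representation we may assume almost sure convergence. The function $\psi$ is continuous and vanishes on $[1,\infty)$. Hence, almost surely, for all $x>0$,
$$H_N(x)\to H(x)=\sum_i\psi(\xi_i/x)-\frac\lambda x.$$

The function $H$ is continuous and tends to $+\infty$ at infinity. If $\lambda>0$, it increases strictly from $-\infty$. If $\lambda=0$, it vanishes up to the first point of the process and increases strictly afterwards, and in this case $\mu>0$. In both cases $H-\mu$ has a unique zero $Z$, is negative before it and is positive after it. Monotonicity of $H_N$ gives $Z_N\to Z$.

Finally, fix $x>0$ with $\mu+\lambda/x>0$. If $(0,x]$ contains no point of the process, then $Z>x$. If $(0,x/2]$ contains more than $(\mu+\lambda/x)/\psi(1/2)$ points, then $Z<x$. Both events have positive probability, so $Z$ is not constant. ∎
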